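# The trade-off between memory and epochs on sparse ratings: a tight Θ(log n) bound for a Gaussian dot-product model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed recommendation models are cheap per iteration but need more epochs. Desai and Shrivastava measured a 4.5× slowdown at 10000× compression and called for a study of this trade-off. This paper determines it, up to constant factors and over all training algorithms, in a Gaussian dot-product model. There are $n$ tokens with about $\Delta$ noisy ratings each, on random pairs. The embedding dimension and signal-to-noise ratio are fixed, and the data is shuffled once. Fix $\gamma\in(0,1)$ and let $\Delta$ lie between a large enough power of $\log n$ and $n$. We prove that every algorithm with $\Delta^{1-\gamma}$ bits of memory per token needs $\Omega(\log n)$ epochs to reach any constant quality. For a large enough signal-to-noise ratio, $O(\log n)$ epochs suffice with only $O(\log n)$ bits per token. Throughout this range, excess parameters therefore save at most a constant factor in epochs. As a consequence, power iteration is pass-optimal at near-linear memory even for matrices with only $n\,\mathrm{polylog}(n)$ nonzero entries in random order.

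## 1 Introduction

Embedding tables account for nearly all the parameters of a recommendation model, and parameter sharing can remove most of them [1, 2]. The price is slower convergence. In the experiments of [1], a model with 10000× less embedding memory reached the target quality in about 4.5 epochs instead of one. Its iterations were so much faster that total training time barely changed.

The case for small models rests on this slowdown being mild. Experiments cannot show that it must be, because a better algorithm might put the excess memory to far better use. To settle the question one needs a lower bound on epochs that holds for every architecture and optimizer.

Two features of recommendation make such a bound difficult. First, the memory of interest is large enough to hold the true table many times over, so it is not a bottleneck for the answer. Second, the data is sparse. A token may have only polylogarithmically many ratings, and then the memory can hold a $1/\mathrm{polylog}(n)$ fraction of the entire dataset.

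This paper proves a tight bound in this regime for a Gaussian dot-product model with $\Delta$ ratings per token. The table below assumes a fixed embedding dimension, a fixed signal-to-noise ratio above 4, one fixed shuffle, a small constant target quality, and $\Delta$ at least a large power of $\log n$.

| Bits per token | Epochs needed by the best algorithm |
|---|---|
| from $C\log n$ to $\Delta^{1-\gamma}$ | $\Theta(\log n)$ |
| $C\Delta\log n$ (store the data) | 1 |

The upper bounds are standard. The contribution is the lower bound. It implies that compression by a factor of order $\Delta^{1-\gamma}/\log n$ costs only a constant factor in epochs, however well the larger model is trained.

## 2 Theory of memory-bounded training

### 2.1 General training setup

**Definition 1 (Rating data).** The true table $E\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries. Each pair $\{u,v\}$ of distinct tokens is observed independently with probability $\Delta/n$. An observed pair has the rating
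$$y_{uv}=\epsilon\,\langle E[u],E[v]\rangle+z_{uv},\qquad \epsilon=\sqrt{\alpha/\Delta},$$
where the $z_{uv}$ are independent $\mathcal N(0,1)$ variables. The observed pairs are put in a uniformly random order. We call this ordered list of pairs the *schedule*.

The constant $\alpha$ is the signal-to-noise ratio per token.

**Definition 2 ($(m,p)$ trainer).** An $(m,p)$ trainer keeps a state of $m$ bits and reads the ratings $p$ times, in the order of the schedule. After each rating it replaces the state by an arbitrary measurable function of the state and that rating. The function may depend on the time, the whole schedule, and random coins. The trainer outputs a matrix $\hat S$ computed from the final state, the schedule and the coins. For a given schedule, its *quality* is
$$1-\frac{\mathbb E\|\hat S-EE^\top\|_F^2}{\mathbb E\|EE^\top\|_F^2}.$$

This is essentially the memory model of [5]. It covers every parameter shared setup of [1]: weights and optimizer state count towards $m$, while hash functions and computation are free. It also covers click data $\operatorname{sign}(y_{uv})$, since a trainer may ignore everything but the sign.

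### 2.2 The lower bound on epochs

**Theorem 3.** There is an absolute constant $K$ with the following property. For every $\alpha\ge1$ and $\gamma\in(0,1)$ there is $c>0$ such that, if $(\log n)^{K/\gamma}\le\Delta\le n$, then with probability $1-o(1)$ over the schedule, every $(m,p)$ trainer with
$$m\le n\Delta^{1-\gamma}\qquad\text{and}\qquad p\le c\log n$$
has quality at most $d\,n^{-c}$.

*Proof.* See Appendix A. We show that predicting scores requires predicting a sum over walks of length $\Theta(\log n)$ in the noise. We then show that one epoch extends the predictable walks by essentially a constant number of steps. Section 3 explains the ideas. ∎

### 2.3 The resulting trade-off

Subspace iteration gives the matching upper bound.

**Theorem 4.** Fix $d$ and $\alpha>4$, and let $\log^4n\le\Delta\le n$. With probability $1-o(1)$ over the schedule, quality at least $(1-2/\sqrt\alpha)^2-o(1)$ is reached by an $(O(n\log n),O(\log n))$ trainer, and also by an $(O(n\Delta\log n),1)$ trainer.

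*Proof.* See Appendix B. ∎

The two theorems together give the trade-off.

**Corollary 5.** Fix $d$, $\alpha>4$, $\gamma\in(0,1)$ and a target quality in $(0,(1-2/\sq\alpha)^2)$, where $\sq\alpha$ denotes $\sqrt\alpha$. Let $(\log n)^{K/\gamma}\le\Delta\le n$, and let $C$ be a large enough constant. With probability $1-o(1)$ over the schedule, for all $Cn\log n\le m\le n\Delta^{1-\gamma}$, the least number of epochs that reaches the target is $\Theta(\log n)$.

The lower bound also applies outside recommendation.

**Corollary 6.** For every constant $B$ there is a constant $B'$ such that the following holds. Consider symmetric $n\times n$ matrices with at most $n\log^{B'}n$ nonzero entries, whose top eigenvalue is at least ten times every other eigenvalue in absolute value. An algorithm with $n\log^Bn$ bits reads the nonzero entries of the upper triangle in a random order, the same in every pass. Suppose that with probability at least $1/2$ it returns a unit vector whose squared inner product with the top eigenvector is at least $1/2$. Then it makes $\Omega(\log n)$ passes.

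*Proof.* See Appendix B. ∎

### 2.4 Existing lower bounds

The closest earlier results fall into four groups.

- **Linear queries.** For dense spiked matrices, $\Omega(\log n)$ matrix-vector products are necessary [3]. With $n^{2-\Omega(1)}$ general linear measurements per round, $\Omega(\log n/\log\log n)$ rounds are necessary for constant success probability [4]. Theorem 3 allows arbitrary nonlinear updates and sparse data.
- **Memory bounds in statistics.** Dudeja and Hsu [5] bound the product of samples, passes and memory for tensor PCA. Garg et al. [6] prove trade-offs for detecting planted structures. For a spiked matrix at constant signal-to-noise ratio, the bound of [5] is vacuous once the table fits in memory.
- **Streaming eigenvectors.** The lower bounds of [7, 8] concern a single pass over the rows of a matrix.
- **Graph streams.** Guruswami and Onak [9] prove that $\Omega(\log n/\log\log n)$ passes are needed at near-linear memory for problems such as reachability, using adversarial inputs. Kapralov and Krachun [10] treat a random planted instance of Max-Cut, for one pass and sublinear memory.

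We know of no published bound for the problem of Definition 1 that applies when the memory exceeds the size of the table.

## 3 Road to log n epochs

A natural plan is to show that the trainer's information about $E$ grows by at most a constant factor per epoch. On sparse data this cannot give the right answer. Merely storing a $\Delta^{-\gamma}$ fraction of the ratings yields about $n\Delta^{-\gamma}$ nats, and about $n$ nats are enough for constant quality. The plan therefore stops at $\log\Delta$ epochs, which can be as small as $\log\log n$. We track a different quantity, in four steps.

**Scores reduce to walks in the noise.** Gaussian integration by parts trades a table entry for a noise-weighted sum over its neighbors. After $\ell=\Theta(\log n)$ repetitions, it suffices to show that a sum over walks of length $\ell$ is hard to predict, even for an observer who knows $E$. Expanding in the underlying independent variables is in the spirit of the low-degree bounds of Sohn and Wein [12].

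**Each block of data appears only once.** Following [11], we cut the data into blocks and record the state after each block. Given this record, the blocks remain independent. A walk may revisit a block, so we split the noise and charge each revisit to a publicly revealed component. The best prediction of a walk is then a product of conditional means.

**Hints make the updates Gaussian.** A conditional mean can jump far in a direction that the other blocks have prepared for. We prevent this by publishing a noisy transport displacement after each block. These hints carry little information, and they bound every update by a Gaussian. The idea is related to Eldan's entropy-efficient decompositions [13] and uses the triangular transport of Talagrand [14].

**Small memory confines progress to the end of a walk.** Consider an update $a$ steps from the free end of a walk. It is multiplied by $a$ matrices of conditional means. The memory bound and graph expansion make this product exponentially small in $a$, down to a polynomially small level. We measure predictions by fourth moments, which stops the trainer from gaining by concentrating on a few tokens.

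## 4 Conclusion

In the Gaussian dot-product model, memory between $C\log n$ and $\Delta^{1-\gamma}$ bits per token changes the optimal number of epochs by at most a constant factor. This supports the advice of [1] to prefer small models with fast iterations.

The result has limits. The constants in the two bounds do not match, so it does not predict the measured factor of 4.5. The exponent $K$ is large. Token frequencies are uniform, so the true table itself is not compressible here. Reshuffling individual ratings between epochs is not covered.

## Appendix A: Proof of Theorem 3

### A.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. For a random matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its operator norm. For a vector $g$ indexed by pairs, $\operatorname{Mat}(g)$ is the symmetric matrix with entries $g_{uv}$ on those pairs and zeros elsewhere.

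Take $n$ large and $m=\lfloor n\Delta^{1-\gamma}\rfloor$. Set
$$k=\lceil\Delta^{\gamma/20}\rceil,\qquad \eta=k^{-1/4},\qquad \ell_0=\max\Big\{1,\Big\lfloor\frac{\log n}{4\log\Delta}\Big\rfloor\Big\},\qquad \ell=\lfloor c_1\log n\rfloor .$$
The constant $c_1\le1$ is chosen in A.6, and we assume $1\le p\le\ell$. Then
$$k^{17}\le\Delta^\gamma,\qquad n^{1/8}\le\Delta^{\ell_0}\le n,\qquad \eta^{\ell_0}\le n^{-\gamma/640}.\tag{1}$$

The letter $C$ denotes constants depending only on $\alpha$. The letter $L$ denotes powers of $\log n$ with absolute exponents. Both may change from line to line. We choose $K\ge4$ so large that $k^{1/4}$ exceeds each of the finitely many $L$ below. *Negligible* means $n^{-\omega(1)}$.

We use two published facts.

- **(F1)** If $g$ is standard Gaussian on the edges of a graph of maximum degree at most $D$, then $\mathbb E\|\operatorname{Mat}(g)\|\le(2+\delta)\sqrt D+O_\delta(\sqrt{\log n})$ for every $\delta>0$ [15, Theorem 1.1]. By Gaussian concentration, the deviation from this mean is $O(\sqrt q)$ in $L^q$.
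- **(F2)** A polynomial $P$ of degree $a$ in Gaussian variables satisfies $\|P\|_{L^q}\le q^{a/2}\|P\|_{L^2}$ for $q\ge2$ [16, Chapter 5].

**Blocks.** Give each observed pair an independent uniform label in $[k]$, and sort by label with random tie-breaking. This produces a uniformly random order, cut into consecutive blocks $B_1,\dots,B_k$. Let $A_j$ be the adjacency matrix of $B_j$, and let $A=\sum_jA_j$. With probability $1-o(1)$:

- **(G1)** Every block has maximum degree at most $2\Delta/k$.
- **(G2)** $\|A-\frac\Delta n\mathbf 1\mathbf 1^\top\|\le C\sqrt{\Delta\log n}$.
- **(G3)** For each $a\le\ell_0$, there are at most two non-backtracking walks of length $a$ from any vertex to any vertex.

The first two follow from the Chernoff and matrix Bernstein inequalities. Property (G3) is trivial if $\ell_0=1$. Otherwise $\Delta^{\ell_0}\le n^{1/4}$. A connected graph with at most one cycle has at most two non-backtracking walks with given endpoints and length. So three such walks would span a connected graph with at most $3\ell_0$ edges and more edges than vertices. Such a graph contains a path with an extra edge from each endpoint back to the path. The expected number of these subgraphs is at most $\sum_{s<3\ell_0}s^2\Delta^{s+1}/n=o(1)$.

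Fix a schedule and blocks with these properties. Training consists of $T=pk$ steps, where step $t$ reads block $j(t)$. The *transcript* $\Pi_t\in\{0,1\}^{tm}$ lists the states after the first $t$ steps.

**Reduction.** It suffices to prove, for $d=1$, $E=\theta\in\mathbb R^n$ and every deterministic trainer, that
$$\mathbb E\,\big\|\mathbb E[\theta\theta^\top\mid\Pi_T]\big\|_F^2\le n^{2-c}.\tag{2}$$
Indeed, in general the quality is at most $\mathbb E\|\mathbb E[EE^\top\mid\Pi_T,\text{coins}]\|_F^2/(n^2d)$. Fixing the coins and all columns of $E$ but one gives a deterministic trainer with $d=1$. Apply (2) to each column. Jensen's inequality and the triangle inequality then bound the quality by $dn^{-c}$.

### A.2 From scores to walks

Split the noise into independent standard Gaussian vectors:
$$z=\frac{x}{\sqrt2}+\frac{z^1+\dots+z^\ell}{\sqrt{2\ell}}.$$
Let $x_j$ and $z^s_j$ be their restrictions to $B_j$, and put
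$$F_j=\sqrt2\,\epsilon\operatorname{Mat}(x_j),\qquad R_j^s=\sqrt{2\ell}\,\epsilon\operatorname{Mat}(z_j^s).$$

Let $0\le b\le b'\le\ell$, and let $J\subseteq[k]$ have at most $b$ elements. Consider a word $w=(w_{b+1},\dots,w_{b'})$ with letters in $[k]$. Position $s$ is *fresh* if $w_s\notin J\cup\{w_{b+1},\dots,w_{s-1}\}$, and is a *repeat* otherwise. Put $X_s^w=F_{w_s}$ at fresh positions and $X_s^w=R^s_{w_s}$ at repeats. Define
$$W(b,b',J)=\sum_w X^w_{b+1}\cdots X^w_{b'},\qquad W(b,b,J)=I.$$
In each product, different factors use disjoint sets of Gaussian variables.

**Lemma 7.** For every bounded measurable function $f$ of the ratings and all tokens $u,v$,
$$\mathbb E[f\theta_u\theta_v]=\sum_{s=0}^{\ell-1}\mathbb E\big[f\,W(0,s,\emptyset)_{uv}\big]+\mathbb E\big[f\,(W(0,\ell,\emptyset)\theta)_u\,\theta_v\big].$$

*Proof.* The function $H(\mu)=\mathbb E_zf(\mu+z)$ has bounded derivatives of all orders. Evaluate it at $\mu_{il}=\epsilon\theta_i\theta_l$. If $H'$ is $H$ or any of its partial derivatives, integration by parts in $\theta_i$ gives
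$$\mathbb E[H'\theta_i\theta_v]=\mathbf 1_{i=v}\,\mathbb EH'+\epsilon\sum_{l:A_{il}=1}\mathbb E[(\partial_{il}H')\,\theta_l\theta_v].$$
Apply this $\ell$ times, starting at $i=u$. Each walk $e_1,\dots,e_s$ from $u$ to $v$ with $s<\ell$ contributes $\epsilon^s\,\mathbb E[\partial_{e_1}\cdots\partial_{e_s}H]$. Each walk of length $\ell$ from $u$ to a vertex $l$ contributes $\epsilon^\ell\,\mathbb E[(\partial_{e_1}\cdots\partial_{e_\ell}H)\theta_l\theta_v]$.

The blocks of a walk's edges form a word. Let $\zeta_r=\sqrt2\,x_{e_r}$ if position $r$ is fresh, and $\zeta_r=\sqrt{2\ell}\,z^r_{e_r}$ otherwise. These are distinct Gaussian variables. Shifting each one gives
$$H\Big(\mu+\sum_r t_r\mathbf 1_{e_r}\Big)=\mathbb E_z\Big[f(\mu+z)\prod_r e^{t_r\zeta_r-t_r^2\mathbb E\zeta_r^2/2}\Big].$$
Hence $\partial_{e_1}\cdots\partial_{e_s}H=\mathbb E_z[f\zeta_1\cdots\zeta_s]$. Summing over walks proves the lemma. ∎

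### A.3 A crude bound for long walks

Let $\nabla_j$ denote the Jacobian with respect to $x_j$, and let $q=\lceil\log n\rceil$.

**Lemma 8.** For all $b,b',J,j$, the matrix $W=W(b,b',J)$ satisfies
$$\|W\|_{L^{2q}}\le C^\ell,\qquad \|\nabla_j(W\theta)\|_{L^{2q}}\le C^\ell k^{-1/2}.$$

*Proof.* Let $\Psi$ be either $W$ or the Jacobian. In the first case put $J'=J$ and $\kappa=1$. In the second case put $J'=J\cup\{j\}$ and $\kappa=k^{-1/2}$; here only words in which $j$ occurs at a fresh position contribute.

The *type* of a word records its repeat positions and their letters. It also records the fresh position of each repeated letter outside $J'$ and, for the Jacobian, the fresh position of $j$. Write $\Psi=\sum_\tau\Psi_\tau$, grouping words by type. Suppose $\tau$ has $r$ repeats and $r'$ distinct repeated letters outside $J'$. Define $\bar\Psi_\tau$ by keeping the factors at the recorded positions and placing $\sum_iF_i$ at every other position.

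By (F1) and (G1), in $L^{2q\ell}$ the matrices $\sum_iF_i$, $F_i$ and $R_i^s$ have norms at most $C$, $C/\sqrt k$ and $C\sqrt{\ell/k}$, respectively. For the Jacobian, $\bar\Psi_\tau$ is the map $g\mapsto\sqrt2\epsilon P_1\operatorname{Mat}(g)P_2\theta$ on $\mathbb R^{B_j}$, where $P_1,P_2$ are products of these matrices. By (G1) its norm is at most $Ck^{-1/2}\|P_1\|\,\|P_2\theta\|_\infty$. Given the noise, the last factor has $L^{2q}$ norm at most $C\sqrt q\,\|P_2\|$. In both cases, Hölder's inequality gives
$$\|\bar\Psi_\tau\|_{L^{2q}}\le\kappa\,C^\ell(\ell/k)^{r/2}k^{-r'/2}.\tag{3}$$

Expand $\mathbb E\operatorname{tr}(\Psi\Psi^\top)^q$ over tuples $(\tau_1,\dots,\tau_{2q})$. All entries are polynomials with nonnegative coefficients in independent standard Gaussians, and the coefficients of $\bar\Psi_\tau$ dominate those of $\Psi_\tau$. Gaussian monomials have nonnegative means. So each tuple contributes at most $n\prod_i\|\bar\Psi_{\tau_i}\|_{L^{2q}}$.

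A tuple contributes zero if some $z^s_i$ occurs in exactly one of its types. In a contributing tuple, therefore, at most $\frac12\sum_ir_i'$ distinct letters outside $J'$ are repeated. Group the tuples into classes by renaming these letters. A class has at most $k^{\frac12\sum_ir'_i}$ members, which cancels the last factor of (3).

A class is specified by the positions of $j$ and by the following data for each repeat: which type it belongs to, its position, its letter in $J'$ or an abstract name for its letter, and the fresh position of that letter if recorded. Hence at most $\ell^{2q}L^R$ classes have $R$ repeats in total. It follows that
$$\mathbb E\|\Psi\|^{2q}\le n(\kappa\ell C^\ell)^{2q}\sum_{R\ge0}(L/\sqrt k)^R\le2n(\kappa\ell C^\ell)^{2q}.$$
Taking roots proves the lemma. ∎

### A.4 Hints

The next lemma is a form of the transport proof of the Prékopa–Leindler inequality, using the triangular map of [14].

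**Lemma 9.** Let $X$ be a standard Gaussian vector conditioned on a set $S$ of probability $\pi>0$. There is an explicit map $\tau_S$ such that $\tau_S(X)$ is standard Gaussian and $\mathbb E\,e^{|X-\tau_S(X)|^2/8}\le\pi^{-1/2}$.

*Proof.* Let $\varphi$ be the standard Gaussian density. In one dimension, let $\tau$ be the nondecreasing map that sends a probability density $\rho\varphi$ to $\varphi$. On the interval where it is finite, $\tau$ is locally absolutely continuous and $\varphi(\tau)\tau'=\rho\varphi$ almost everywhere. The increasing map $\sigma(t)=(t+\tau(t))/2$ satisfies
$$\sigma'\ge\sqrt{\tau'},\qquad \varphi(\sigma)=\sqrt{\varphi(t)\varphi(\tau)}\,e^{(t-\tau)^2/8}.$$
Therefore
$$\int e^{(t-\tau(t))^2/8}\sqrt\rho\,\varphi\le\int\varphi(\sigma)\sigma'\le1.$$

In higher dimensions, apply this map to each coordinate, using its conditional law given the earlier coordinates. The image is standard Gaussian. Integrating from the last coordinate to the first gives the same inequality. Finally, $\rho=\mathbf 1_S/\pi$ satisfies $\sqrt\rho=\sqrt\pi\,\rho$. ∎

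Let $\mathcal F_0=\sigma(\theta,z^1,\dots,z^\ell)$. Given $\mathcal F_0$, the set of $x$ that produce a given transcript $\Pi_t$ is a product $\prod_jS_{j,t}$. The set $S_{j,t}$ changes only at steps that read block $j$. After step $t$, with $j=j(t)$, define
$$h_t=x_j-\tau_{S_{j,t}}(x_j),\qquad \psi_t=h_t+\xi_t,$$
where $\xi_t$ is a new independent standard Gaussian vector. We call $\psi_t$ a *hint* of block $j$. The trainer never sees the hints. Put
$$\mathcal F_t=\sigma(\mathcal F_0,\Pi_t,\psi_1,\dots,\psi_t),\qquad \hat x(t)=\mathbb E[x\mid\mathcal F_t].$$

**Lemma 10.**

(a) Given $\mathcal F_t$, the vectors $x_1,\dots,x_k$ are independent. The mean $\hat x_j(t)$ depends only on $\mathcal F_0$, $\Pi_t$ and the hints of block $j$. It changes only at steps that read block $j$.

(b) Let $j=j(t)$. Let $\mathcal G$ be generated by $\mathcal F_0$, $\Pi_{t-1}$ and the hints of the other blocks before step $t$. Every $\mathcal G$-measurable vector $g$ satisfies
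$$\|\langle g,\hat x_j(t)-\hat x_j(t-1)\rangle\|_{L^4}\le4\,\big\||g|\big\|_{L^4}.$$

(c) Outside an event of negligible probability, $|\hat x(t)|^2\le Lk^2m$.

*Proof.* (a) Condition on $\mathcal F_0$ and $\Pi_t$. The tuples consisting of $x_j$ and the vectors $\xi_s$ of block $j$ are then independent across $j$. Each hint is a function of one tuple, so conditioning on the hints preserves independence. A step that reads another block changes neither the law of this tuple nor its hints.

(b) Let $s<t$ be the last step that read block $j$, and put
$$r=x_j-\psi_s=\tau_{S_{j,s}}(x_j)-\xi_s.$$
Since $S_{j,t-1}=S_{j,s}$, the law of $r$ given $\mathcal G$ is $\mathcal N(0,2I)$. If there is no such step, put $r=x_j$, whose conditional law is $\mathcal N(0,I)$. In both cases the increment equals $\mathbb E[r\mid\mathcal F_t]-\mathbb E[r\mid\mathcal F_{t-1}]$. By Jensen's inequality, the left side of (b) is at most
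$$2\|\langle g,r\rangle\|_{L^4}\le2\sqrt2\,3^{1/4}\big\||g|\big\|_{L^4}\le4\big\||g|\big\|_{L^4}.$$

(c) Work given $\mathcal F_0$, and let $M=Tm\ge n$. The Gaussian measure of $S_{j,s}$ is at least the probability of the transcript. Lemma 9 therefore gives
$$\mathbb Ee^{|h_s|^2/8}\le\sum_\Pi\Pr(\Pi_s=\Pi)^{1/2}\le2^{M/2}.$$
The $\xi_s$ are independent of all the $h_s$. So, except with probability $(T+1)e^{-M/2}$,
$$\sum_{s\le t}|h_s|^2\le8TM\qquad\text{and}\qquad\sum_{s\le t}\langle h_s,\xi_s\rangle\le4TM.\tag{4}$$

Compare the law of $(x,\Pi_t,\psi_1,\dots,\psi_t)$ with a reference law under which these are independent, $\Pi_t$ is uniform, and the others are standard Gaussian. On the event (4), the likelihood ratio is
$$2^{tm}\exp\sum_{s\le t}\big(\langle h_s,\xi_s\rangle+|h_s|^2/2\big)\le e^{9TM}.$$

Let $e$ be a unit vector in the direction of $\hat x(t)$, viewed as a function of the transcript and hints. Put $R=\sqrt{20TM}$. Under the reference law, $\langle e,x\rangle>R$ has probability at most $e^{-10TM}$. Its true probability is therefore negligible. Since $|\hat x(t)|=\mathbb E[\langle e,x\rangle\mid\mathcal F_t]$,
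$$\Pr(|\hat x(t)|>R+1)\le\mathbb E(\langle e,x\rangle-R)_+\le n\Pr(\langle e,x\rangle>R)^{1/2}.$$
This is negligible, and $(R+1)^2\le Lk^2m$. ∎

### A.5 Short products are small

Define $\mathsf N(U)=\|U\circ U\|^{1/2}$. This is the supremum of $(\sum_{i,l}a_ib_lU_{il}^2)^{1/2}$ over nonnegative unit vectors $a,b$. So it is a norm, and it is monotone in the absolute values of the entries.

**Lemma 11.** Fix $t,b,J$ and a word $w$ on positions $b+1,\dots,b+a$, where $1\le a\le\ell_0$. Let $\nu$ be its number of fresh positions, and put $U_w=\mathbb E[X^w_{b+1}\cdots X^w_{b+a}\mid\mathcal F_t]$. Outside an event of negligible probability,
$$\mathsf N(U_w)\le\beta_w:=(L/\sqrt k)^ak^{-\nu}.$$
Moreover, $\sum_{w\in[k]^a}\beta_w\le\eta^a$.

*Proof.* Each position has at most $k$ fresh letters and at most $\ell$ repeat letters. Hence $\sum_w\beta_w\le(L(1+\ell)/\sqrt k)^a\le\eta^a$.

*Single factors.* By Lemma 10(a), $U_w=Y_1\cdots Y_a$ with $Y_s=\mathbb E[X^w_{b+s}\mid\mathcal F_t]$. Use Jensen's inequality and Markov's inequality with exponent $\log^2n$. Outside a negligible event, all entries of all $Y_s$ are at most $L/\sqrt\Delta$ in absolute value. By (G1), $\mathsf N(Y_s)\le L/\sqrt k$.

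A fresh factor $Y$ is much smaller. By Lemma 10(c) and (1), the entries of $Y\circ Y$ sum to at most $Lnk^{-15}$. Let $S$ be the set of rows whose sum exceeds $Lk^{-5}$, so that $|S|\le nk^{-10}$. The submatrix outside the rows and columns of $S$ has norm at most $Lk^{-5}$. The remainder is entrywise at most $(L/\Delta)(P_SA+AP_S)$, where $P_S$ is the coordinate projection. By (G2),
$$\|P_SA\|\le\Delta k^{-5}+C\sqrt{\Delta\log n}\le L\Delta k^{-5}.$$
Thus a fresh factor satisfies
$$\mathsf N(Y)\le(L/\sqrt k)\,k^{-2}.\tag{5}$$

*Backtracking patterns.* Each entry of $U_w$ is a sum over walks. Read a walk with a stack. A step that reverses the edge on top of the stack pops it, and any other step is pushed. The final stack is a non-backtracking walk with the same endpoints. Write $U_w=\sum_\sigma U^\sigma$, summing over the at most $2^a$ patterns of pushes and pops. Fix a pattern with $h$ pops. We bound $\mathsf N(U^\sigma)$ in two ways.

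*First bound.* A pop revisits a block, so it is never fresh. At least $\nu-h$ fresh positions therefore remain in the final stack. Given that stack, there are at most $(2\Delta/k)^h$ walks, and their $2h$ cancelled steps have product at most $(L^2/\Delta)^h$ in absolute value. By (G3) and Cauchy–Schwarz, entrywise,
$$U^\sigma\circ U^\sigma\le2\,(2L^2/k)^{2h}\prod_{s\text{ in the final stack}}(Y_s\circ Y_s),$$
where the product is the ordered matrix product. With (5), this gives
$$\mathsf N(U^\sigma)\le(L/\sqrt k)^ak^{-2(\nu-h)}.$$

*Second bound.* Let $D_{il}$ count the walks from $i$ to $l$ with word $w$ and pattern $\sigma$. The entry $U^\sigma_{il}$ is the conditional mean of a sum of $D_{il}$ distinct multilinear Gaussian monomials. That sum has degree $a$ and second moment at most $(2\ell\epsilon^2)^aD_{il}$. By (F2) with exponent $\log^2n$, we have $U^\sigma\circ U^\sigma\le(L/\Delta)^aD$ entrywise, outside a negligible event.

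A pop has only one possible destination. So $D$ has row sums at most $(2\Delta/k)^{a-h}$, and its column sums are at most $(2\Delta/k)^a$. Hence $\|D\|\le(2\Delta/k)^{a-h/2}$, and
$$\mathsf N(U^\sigma)\le(L/\sqrt k)^a(k/\Delta)^{h/4}\le(L/\sqrt k)^ak^{-2h}.$$

One of $h$ and $\nu-h$ is at least $\nu/2$. Take the better bound for each pattern and sum over patterns. ∎

### A.6 Progress in one step

For a random vector $V\in\mathbb R^n$, let $\|V\|_*=(\frac1n\sum_i\mathbb EV_i^4)^{1/4}$. Define
$$V_t(b,J)=\mathbb E[W(b,\ell,J)\theta\mid\mathcal F_t],\qquad \Phi_t=\max_{0\le b\le\ell,\ |J|\le b}2^{\ell-b}\|V_t(b,J)\|_*.$$
Taking $b=\ell$ shows that $\Phi_t\ge1$. Now choose $c_1$ so that $(2C)^\ell\le n^{\gamma/1000}$, where $C$ is the constant of Lemma 8.

**Lemma 12.** We have $\Phi_0\le2$ and $\Phi_t^2\le(1+10^4\alpha/k)\,\Phi_{t-1}^2$.

*Proof.* Since $\hat x(0)=0$,
$$V_0(b,J)=\prod_{s=b+1}^{\ell}\Big(\sum_{j\in J}R_j^s\Big)\theta.$$
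By (F1), each factor has $L^{4\ell}$ norm at most $C\ell\sqrt{\ell/k}\le1/2$. The vector $\theta$ is independent of these factors. So $\|V_0(b,J)\|_*\le3^{1/4}2^{-(\ell-b)}$.

Fix $t\ge1$, $b$ and $J$. Let $j=j(t)$ and $\delta=\hat x_j(t)-\hat x_j(t-1)$. By Lemma 10(a), $V_t(b,J)$ is obtained from $W(b,\ell,J)\theta$ by substituting $\hat x(t)$ for $x$. If $j\in J$, it does not change at step $t$. Otherwise, split the words according to the number $a$ of letters before the first $j$:
$$V_t(b,J)-V_{t-1}(b,J)=\sum_{a=0}^{\ell_0-1}\ \sum_{w\in([k]\setminus\{j\})^a}\sqrt2\,\epsilon\,U_w\operatorname{Mat}(\delta)V_w\;+\sum_{w\in([k]\setminus\{j\})^{\ell_0}}U_wG_w\delta.\tag{6}$$
Here $U_w$ is taken at time $t-1$, with $U_\emptyset=I$ and $\beta_\emptyset=1$. Writing $J\cup w$ for $J$ together with the letters of $w$,
$$V_w=V_{t-1}(b+a+1,\,J\cup w\cup\{j\}),\qquad G_w=\mathbb E\big[\nabla_j\big(W(b+\ell_0,\ell,J\cup w)\theta\big)\mid\mathcal F_{t-1}\big].$$
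Terms that would run past position $\ell$ are omitted. None of $U_w$, $V_w$, $G_w$ involves $\hat x_j$. They are therefore $\mathcal G$-measurable, and Lemma 10(b) applies to every coordinate of every term.

*First sum.* Coordinate $i$ of a term has the form $\langle g_i,\delta\rangle$, where
$$|g_i|^2\le4\epsilon^2\big((U_w\circ U_w)A_j(V_w\circ V_w)\big)_i.$$
Since $\|A_j\|\le2\Delta/k$,
$$\frac1n\sum_i|g_i|^4\le(8\alpha/k)^2\,\mathsf N(U_w)^4\,\frac1n\sum_i(V_w)_i^4.$$
By Lemmas 10(b) and 11, the term has $\|\cdot\|_*$ norm at most $12\sqrt{\alpha/k}\,\beta_w\|V_w\|_*$, plus the contribution of the exceptional event of Lemma 11.

*Second sum.* Here $|g_i|^2\le\|G_w\|^2((U_w\circ U_w)\mathbf 1)_i$, so
$$\frac1n\sum_i|g_i|^4\le\mathsf N(U_w)^4\|G_w\|^4.$$
By Lemmas 8, 10(b) and 11, the term has norm at most $4\beta_wC^\ell k^{-1/2}$, again plus an exceptional contribution.

*Exceptional events.* By (F1), Lemma 8 and Jensen's inequality, $\mathsf N(U_w)$, $|V_w|$ and $\|G_w\|$ have $L^{16}$ norms $n^{O(1)}$. By Hölder's inequality, each exceptional contribution is negligible. There are $O(k^{\ell_0})=O(n)$ terms, so their total is negligible too.

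Now use $\|V_w\|_*\le2^{-(\ell-b)}2^{a+1}\Phi_{t-1}$ and $\sum_w\beta_w\le\eta^a$ in (6):
$$2^{\ell-b}\|V_t(b,J)-V_{t-1}(b,J)\|_*\le24\sqrt{\frac\alpha k}\,\Phi_{t-1}\sum_{a\ge0}(2\eta)^a+\frac{4(2C)^\ell\eta^{\ell_0}}{\sqrt k}+n^{-\omega(1)}.$$
By (1) and the choice of $c_1$, the right side is at most $49\sqrt{\alpha/k}\,\Phi_{t-1}$.

Finally, let $V$ and $D$ be random vectors with $\mathbb E[D\mid V]=0$. Expanding fourth powers and using $4|vd^3|\le2v^2d^2+2d^4$ gives
$$\|V+D\|_*^4\le\|V\|_*^4+8\|V\|_*^2\|D\|_*^2+3\|D\|_*^4\le\big(\|V\|_*^2+4\|D\|_*^2\big)^2.$$
Apply this to the martingale $V_t(b,J)$, and note that $4\cdot49^2<10^4$. ∎

### A.7 End of the proof

Lemma 12 gives $\Phi_T\le2e^{5000\alpha p}$. If $p\le\ell/(15000\alpha)$, then
$$\|V_T(0,\emptyset)\|_*\le2^{1-\ell}e^{\ell/3}\le2^{1-\ell/2}.$$

Apply Lemma 7 to $f_{uv}=\mathbb E[\theta_u\theta_v\mid\Pi_T]$, which takes finitely many values. The left side is $\|f_{uv}\|_{L^2}^2$. Both $f_{uv}$ and $\theta_v$ are $\mathcal F_T$-measurable, so we may replace $W(0,\ell,\emptyset)\theta$ by $V_T(0,\emptyset)$ in the last term. Hölder's inequality gives
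$$\|f_{uv}\|_{L^2}\le\sum_{s<\ell}\|W(0,s,\emptyset)_{uv}\|_{L^2}+3^{1/4}\|V_T(0,\emptyset)_u\|_{L^4}.$$
Take the root mean square over $u,v$, and use Lemma 8 with $\|W\|_F^2\le n\|W\|^2$:
$$\frac1n\Big(\mathbb E\big\|\mathbb E[\theta\theta^\top\mid\Pi_T]\big\|_F^2\Big)^{1/2}\le\frac{\ell C^\ell}{\sqrt n}+2^{2-\ell/2}.$$
For a small enough $c=c(\alpha,\gamma)>0$, the right side is at most $n^{-c/2}$, and $p\le c\log n$ implies $p\le\ell/(15000\alpha)$. This proves (2) and Theorem 3. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 6

**Proof of Theorem 4.** With probability $1-o(1)$, the schedule satisfies (G2) and has maximum degree at most $(1+o(1))\Delta$. Fix such a schedule. The estimates below hold with probability $1-o(1)$. Write
$$Y=\epsilon\operatorname{Mat}(y)=\frac\alpha nEE^\top+\epsilon\operatorname{Mat}(z)+\epsilon^2\Big(A-\frac\Delta n\mathbf 1\mathbf 1^\top\Big)\circ EE^\top.$$
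The entries of $E$ are $O(\sqrt{\log n})$, so the last term has norm $O(\log^{3/2}n/\sqrt\Delta)=o(1)$. By (F1), the middle term has norm at most $2\sqrt\alpha+o(1)$. Variance computations give $E^\top E/n=I+o(1)$ and $\epsilon E^\top\operatorname{Mat}(z)E/n=o(1)$.

By the min-max principle, the top $d$ eigenvalues of $Y$ are at least $\alpha-o(1)$. All others have absolute value at most $2\sqrt\alpha+o(1)$. Put $\lambda=1-2/\sqrt\alpha>0$. Evaluating $v^\top Yv$ shows that each of the top $d$ unit eigenvectors satisfies
$$|E^\top v|^2/n\ge\lambda-o(1).\tag{7}$$

Start from a Gaussian matrix $X\in\mathbb R^{n\times d}$ and replace $X$ by $YX$ in each epoch. Each rating updates two rows of the product. Initially $\|X\|\le2\sqrt n$, and the component of $X$ in the top eigenspace has smallest singular value at least $1/n$. Since $\alpha>2\sqrt\alpha$, after $O(\log n)$ epochs the projection $P$ onto the columns of $X$ is within $o(1)$ of the projection onto that eigenspace. All numbers and all error amplification factors are $n^{O(1)}$, so $O(\log n)$ bits per entry suffice.

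Output $\hat S=n\lambda P$. By (7),
$$\|\hat S-EE^\top\|_F^2\le n^2d\,(1-\lambda^2+o(1)).$$
The failure event adds $o(n^2)$ to the expectation, because $\|\hat S\|_F^2\le n^2d$ and $\mathbb E\|EE^\top\|_F^4=O(n^4)$. This gives the first trainer. The second stores the rounded ratings in one epoch and performs the same computation in memory. ∎

**Proof of Corollary 6.** Take $d=1$, $\alpha=10^4$, $\gamma=1/2$ and $\Delta=(\log n)^{2\max(B,K)}$. Let $B'=2\max(B,K)+1$. By the preceding proof, with probability $1-o(1)$ the matrix $Y$ satisfies the hypotheses. By (7), its top eigenvector has squared inner product at least $0.98-o(1)$ with $\theta/|\theta|$.

Adding angles, a successful output $\hat v$ has $\langle\hat v,\theta\rangle^2\ge(0.36-o(1))n$. Hence $\mathbb E\langle\hat v,\theta\rangle^2\ge n/10$ for some schedule to which Theorem 3 applies. For that schedule, $\hat S=\frac n{10}\hat v\hat v^\top$ has quality at least $1/100-o(1)$. The memory is at most $n\Delta^{1/2}$, so the algorithm makes more than $c\log n$ passes. ∎
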